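# On the weak convergence of the iterates of FISTA: a proof by monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

FISTA minimizes a sum $F=f+g$ of convex functions on a real Hilbert space, where $\nabla f$ is $L$-Lipschitz and $g$ is proper and l.s.c. When a minimizer exists and the step lies in $(0,1/L]$, Chambolle and Dossal proved that the iterates $x_n$ converge weakly for the parameters $t_n=(n+a-1)/a$, $a>2$. We give a short self-contained proof. It rests on one observation: at any minimizer $z$, the running average of the usual energy is nonincreasing and equals $\|x_n-z\|^2+r_n$, where $r_n\ge0$ does not depend on $z$. One then concludes as for the method without acceleration. No series is estimated, and the Toeplitz-type theorem used in recent proofs is not needed. The argument covers all parameters with $t_1=1$, $t_n\ge1$, $t_{n+1}^2-t_{n+1}\le t_n^2$ and $t_n\to\infty$.

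## Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $f:\mathcal H\to\mathbb R$ is a convex differentiable function whose gradient is $L$-Lipschitz, and $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is convex, proper and l.s.c. The problem
$$\min_{x\in\mathcal H}F(x):=f(x)+g(x)\tag{1}$$
is assumed to have a nonempty set of solutions $S$.

The Forward-Backward method solves (1) by alternating a gradient step on $f$ and a proximal step on $g$. Its weak convergence is easy to prove, because the distance from the iterates to each point of $S$ is nonincreasing. This property is called Fejér monotonicity [2, Ch. 5]. FISTA, which Beck and Teboulle [5] derived from the work of Nesterov [14] and Güler [11], adds an extrapolation governed by a sequence $(t_n)$. For suitable $t_n$ the error in $F$ improves from $O(1/n)$ to $O(1/n^2)$, but Fejér monotonicity is lost.

Chambolle and Dossal [8] showed that the iterates still converge weakly if $t_n=(n+a-1)/a$ with $a>2$. They prove that $\sum n(F(x_n)-\min F)$ and $\sum n\|x_n-x_{n-1}\|^2$ are finite, estimate products of the extrapolation coefficients, and adapt an argument of Alvarez and Attouch [1] and Lorenz and Pock [13].

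A much shorter route, which also reaches $a=2$ and the parameters of [5], was found in 2025 by Jang and Ryu [12] for smooth problems in finite dimension, and by Boţ, Fadili and Nguyen [7] in the present setting. It is the simplest earlier proof that we know; see Bauschke and Moursi [3] for an exposition and [9, 17] for extensions. One subtracts the energies attached to two minimizers, which gives a limit involving an auxiliary sequence $(u_n)$. Since $x_n$ is a weighted mean of $u_1,\dots,u_n$, this limit is then transferred to $(x_n)$ by the theorem of Toeplitz, that of Stolz and Cesàro, or a lemma of [6].

We show that the transfer can be avoided by averaging the energies along with the points. This restores Fejér monotonicity, up to a scalar correction which is the same for all minimizers. The convergence theorem itself is due to the authors above. Our contribution is this monotonicity property (Lemma 2), which to our knowledge is new, and the resulting proof.

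Section 1 fixes the notation. Section 2 proves the energy inequality of [5], so that no earlier result on FISTA is assumed. Section 3 contains the proof of convergence. Its last step is Opial's argument [16], in which terms independent of the minimizer cancel, as they do in [12]. Averaging quadratic functions is also a familiar device in the study of rates, for instance in Nesterov's estimate sequences [15] and in [10]. Section 4 gives a small example.

## 1 Notation and definitions

We fix a step $\gamma\in(0,1/L]$. The Forward-Backward operator is
$$T(y):=\operatorname{Prox}_{\gamma g}(y-\gamma\nabla f(y)),\qquad\text{where}\quad \operatorname{Prox}_{\gamma g}(v):=\arg\min_{x\in\mathcal H}\ \gamma g(x)+\tfrac12\|x-v\|^2 .$$

The parameters $(t_n)_{n\ge1}$ are always assumed to satisfy
$$t_1=1,\qquad t_n\ge1,\qquad t_{n+1}^2-t_{n+1}\le t_n^2\qquad(n\ge1).\tag{2}$$
This holds for $t_n=(n+a-1)/a$ with $a\ge2$, since then $t_{n+1}^2-t_n^2=(t_{n+1}+t_n)/a\le t_{n+1}$. The choice of [5] is the one with equality in the last condition. In both cases $t_n\to\infty$.

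Write $\theta_n:=1/t_n\in(0,1]$. Starting from any $x_0=y_0=u_0\in\mathcal H$, FISTA computes for $n\ge1$
$$x_n=T(y_{n-1}),\qquad u_n=x_{n-1}+t_n(x_n-x_{n-1}),\qquad y_n=(1-\theta_{n+1})x_n+\theta_{n+1}u_n .$$
Thus $y_n=x_n+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1})$ is the usual extrapolated point. We use these relations in the form
$$x_n=(1-\theta_n)x_{n-1}+\theta_nu_n,\qquad y_{n-1}=(1-\theta_n)x_{n-1}+\theta_nu_{n-1}\qquad(n\ge1).\tag{3}$$

With $w_n:=F(x_n)-\min F\ge0$, the *energy* at a point $z\in\mathcal H$ is
$$E_0(z):=\|x_0-z\|^2,\qquad E_n(z):=\|u_n-z\|^2+2\gamma t_n^2w_n\qquad(n\ge1).\tag{4}$$

A *cluster point* means the limit of a weakly convergent subsequence. Recall that a bounded sequence in $\mathcal H$ has a cluster point, and converges weakly if it has only one. Recall also that a convex l.s.c. function is weakly l.s.c.

## 2 A classical result on the FISTA method

The only estimate on the algorithm that we need is the one behind its rate of convergence.

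**Theorem 1** (Beck and Teboulle [5]). *Let $0<\gamma\le1/L$ and assume (2). For each $z\in S$, the sequence $(E_n(z))_{n\ge0}$ is nonincreasing. In particular,*
$$w_n\le\frac{\|x_0-z\|^2}{2\gamma t_n^2}\qquad(n\ge1).\tag{5}$$

The proof is the standard one, as in [8]. It starts from a descent inequality for $T$.

**Lemma 1.** *For all $x,y\in\mathcal H$,*
$$2\gamma F(Ty)+\|Ty-x\|^2\le2\gamma F(x)+\|y-x\|^2 .$$

*Proof.* The point $Ty$ minimizes
$$\varphi(v):=2\gamma\big(g(v)+f(y)+\langle\nabla f(y),v-y\rangle\big)+\|v-y\|^2 .$$
Since $\varphi$ is $2$-strongly convex, $\varphi(Ty)+\|Ty-x\|^2\le\varphi(x)$. On the left, $\varphi(Ty)\ge2\gamma F(Ty)$, because $\nabla f$ is $L$-Lipschitz and $\gamma L\le1$. On the right, $\varphi(x)\le2\gamma F(x)+\|y-x\|^2$, because $f$ is convex. ∎

*Proof of Theorem 1.* Lemma 1 with $x=z$ shows that $w_n$ is finite for $n\ge1$. With $x=z$ and $y=x_0$ it gives $E_1(z)\le E_0(z)$, since $t_1=1$ and $u_1=x_1$.

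For $n\ge2$, take $y=y_{n-1}$ and $x=(1-\theta_n)x_{n-1}+\theta_nz$. By (3), $Ty-x=\theta_n(u_n-z)$ and $y-x=\theta_n(u_{n-1}-z)$. Lemma 1 and the convexity of $F$ give
$$2\gamma w_n+\theta_n^2\|u_n-z\|^2\le2\gamma(1-\theta_n)w_{n-1}+\theta_n^2\|u_{n-1}-z\|^2 .$$
Multiplying by $t_n^2$ and using $t_n^2-t_n\le t_{n-1}^2$, we get $E_n(z)\le E_{n-1}(z)$. ∎

## 3 Weak convergence of the iterates of FISTA

The following statement contains the theorem of Chambolle and Dossal [8, Thm. 3], and its extension in [7, 12].

**Theorem 2.** *Let $0<\gamma\le1/L$, and let $(t_n)$ satisfy (2) and tend to $+\infty$. For instance, let $t_n=(n+a-1)/a$ with $a\ge2$. Then, for every $x_0\in\mathcal H$, the iterates $x_n$ converge weakly to a point of $S$.*

Like ours, the proof of [7, 12] begins with Theorem 1 and ends by comparing cluster points. In between, it uses four ingredients (see [3, Sections 3–6]):

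1. an induction which derives the boundedness of $(x_n)$ from that of $(u_n)$;
2. the convergence of $\langle u_n,z-z'\rangle$ for $z,z'\in S$;
3. the divergence of $\sum1/t_n$;
4. a limit theorem for weighted means, which turns 2 and 3 into the convergence of $\langle x_n,z-z'\rangle$.

We replace these by the next lemma. The idea is that a running average of a nonincreasing sequence is nonincreasing, and that an average of parabolas $\|\cdot-u\|^2+c$ is again such a parabola, centered at the average of the centers.

**Lemma 2.** *Let $0<\gamma\le1/L$ and assume (2). There are numbers $r_n\ge0$, independent of $z$, such that*
$$Q_n(z)=\|x_n-z\|^2+r_n\tag{6}$$
*is nonincreasing in $n$ for every $z\in S$.*

*Proof.* Average the energies with the weights that produce $x_n$ from $u_n$ in (3):
$$Q_0:=E_0,\qquad Q_n:=(1-\theta_n)Q_{n-1}+\theta_nE_n .\tag{7}$$
Expanding the squares and using (3), we have for every $z\in\mathcal H$
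$$(1-\theta_n)\|x_{n-1}-z\|^2+\theta_n\|u_n-z\|^2=\|x_n-z\|^2+\theta_n(1-\theta_n)\|u_n-x_{n-1}\|^2 .$$
Hence $Q_n$ has the form (6), with $r_0=0$ and
$$r_n=(1-\theta_n)r_{n-1}+\theta_n(1-\theta_n)\|u_n-x_{n-1}\|^2+2\gamma t_nw_n\ge0 .$$

Now let $z\in S$ and suppose that $E_{n-1}(z)\le Q_{n-1}(z)$, as is the case for $n=1$. Theorem 1 gives $E_n(z)\le Q_{n-1}(z)$. By (7), $Q_n(z)$ lies between these two numbers:
$$E_n(z)\le Q_n(z)\le Q_{n-1}(z).$$
The first inequality continues the induction, and the second is the claim. ∎

*Proof of Theorem 2.* By Lemma 2, for each $z\in S$ the sequence $Q_n(z)$ has a finite limit $Q(z)$, and $\|x_n-z\|^2\le Q_0(z)$. In particular $(x_n)$ is bounded.

Let $\bar x$ be any cluster point. Since $w_n\to0$ by (5) and $F$ is weakly l.s.c., $\bar x\in S$. For $z\in S$, (6) gives
$$Q_n(z)=Q_n(\bar x)+\|z-\bar x\|^2+2\langle x_n-\bar x,\bar x-z\rangle .$$
Along a subsequence converging weakly to $\bar x$, the last term tends to $0$, so that
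$$Q(z)=Q(\bar x)+\|z-\bar x\|^2\qquad(z\in S).\tag{8}$$
Thus $\bar x$ is the unique minimizer of $Q$ on $S$. As $Q$ does not depend on $\bar x$, there is only one cluster point, and $(x_n)$ converges weakly to it. ∎

The proof is complete. We add two remarks.

1. No theorem on weighted means is hidden in Lemma 2. We never need $Q_n(z)$ and $E_n(z)$ to have the same limit. Once Theorem 1 is known, the lemma uses nothing about the weights except $0\le\theta_n\le1$.
2. Lemma 2 says that $(x_n,\sqrt{r_n})$ is Fejér monotone in $\mathcal H\times\mathbb R$ with respect to $S\times\{0\}$. Other properties of Fejér sequences [2, Ch. 5] therefore pass to FISTA.

For example, although $(x_n)$ need not converge in norm [4], its projection on the closed convex set $S$ does.

**Corollary 1.** *Under the assumptions of Theorem 2, the projection $p_n$ of $x_n$ on $S$ converges in norm to the weak limit $\bar x$ of $(x_n)$.*

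*Proof.* Lemma 2 and (8) give $Q_n(p_n)\ge Q(p_n)\ge Q(\bar x)$. Since $\langle x_n-p_n,\bar x-p_n\rangle\le0$,
$$\|p_n-\bar x\|^2\le\|x_n-\bar x\|^2-\|x_n-p_n\|^2=Q_n(\bar x)-Q_n(p_n)\le Q_n(\bar x)-Q(\bar x),$$
and the right side tends to $0$. ∎

## 4 A numerical example

An exact computation shows that the correction $r_n$ cannot be dropped from Lemma 2. Take $\mathcal H=\mathbb R$, $f(x)=x^2/2$, $g=0$ and $\gamma=5/6$, so that $S=\{0\}$ and $T(y)=y/6$. With $a=3$ and $x_0=648$, the first values are as follows.

| $n$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $t_n$ | – | $1$ | $4/3$ | $5/3$ | $2$ |
| $x_n$ | $648$ | $108$ | $18$ | $0$ | $-1$ |
| $u_n$ | $648$ | $108$ | $-12$ | $-12$ | $-2$ |
| $E_n(0)$ | $419904$ | $21384$ | $624$ | $144$ | $22/3$ |
| $r_n$ | $0$ | $9720$ | $5490$ | $2412$ | $3626/3$ |
| $Q_n(0)$ | $419904$ | $21384$ | $5814$ | $2412$ | $3629/3$ |

The third iterate is the minimizer, and the extrapolation carries the fourth away from it. The distance to $S$ increases at that step, while $Q_n(0)=x_n^2+r_n$ keeps decreasing.

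## References

[1] F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* 9 (2001), 3–11.

[2] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[3] H. H. Bauschke and W. M. Moursi. Understanding FISTA's weak convergence: a step-by-step introduction to the 2025 milestone. arXiv:2601.15398, 2026.

[4] H. H. Bauschke and T. T. Tung. FISTA converges only weakly. arXiv:2612.10287, 2026.

[5] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009), 183–202.

[6] R. I. Boţ, E. Chenchene, E. R. Csetnek and D. A. Hulett. Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389, 2025.

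[7] R. I. Boţ, J. Fadili and D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715, 2025.

[8] A. Chambolle and Ch. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.* 166 (2015), 968–982. We use the numbering of the preprint of September 2014.

[9] L. Condat, A. Sadiev and P. Richtárik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.

[10] D. Drusvyatskiy, M. Fazel and S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM J. Optim.* 28 (2018), 251–271.

[11] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.* 2 (1992), 649–664.

[12] U. Jang and E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513, 2025.

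[13] D. A. Lorenz and T. Pock. An inertial forward-backward algorithm for monotone inclusions. *J. Math. Imaging Vision* 51 (2015), 311–325.

[14] Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR* 269 (1983), 543–547.

[15] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* 73 (1967), 591–597.

[17] S. Salzo. The iterates of FISTA converge even under inexact computations and stochastic gradients. arXiv:2511.12665, 2025.
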